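# Sketched Generalized Linear Bandits without Worst-Case Curvature: Near-Optimal Regret via Sampled Huber Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching lets a generalized linear bandit (GLB) in dimension $d$ run in about $md$ memory. The regret bound of the recent SGLB algorithm, however, grows with $d$, grows with the power $3/2$ of the spectral tail, and contains a constant $\kappa$ that can be exponential in the parameter norm $S$. We give a one-pass algorithm with $\widetilde O(md)$ memory whose regret for logistic bandits with $K$ adaptively chosen actions per round is
$$\widetilde O\Big(\sqrt{K\,(m+S\sqrt{\Lambda_m})\,T/\kappa_\star}+K\,(m+S\sqrt{\Lambda_m})\Big).$$
Here $\Lambda_m$ is the spectral tail beyond rank $m$, and $1/\kappa_\star$ is the average slope at the optimal actions. No term contains $d$ or $\kappa$. When the tail vanishes, $S$ enters only through logarithms. We prove matching lower bounds, up to logarithms, for bounded $K$ and for zero tail. A version of the upper bound holds for every self-concordant link.

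## 1 Introduction

In a generalized linear bandit (Filippi et al., 2010), a learner repeatedly picks an action $x_t$ from a set $\mathcal X_t\subset\mathbb R^d$ and receives a reward with mean $\mu(x_t^\top\theta_\star)$. The link $\mu$ is known and $\theta_\star$ is not. Two slopes govern the difficulty: the average slope $1/\kappa_\star$ at the optimal actions, and the smallest feasible slope $1/\kappa$. We write $V:=T/\kappa_\star$.

Likelihood-based methods reach regret $\widetilde O(d\sqrt V+\kappa d^2)$ by storing the history (Lee et al., 2024). Zhang et al. (2025) obtain this rate in one pass with $O(d^2)$ memory, up to powers of $S$. SGLB (Anonymous, 2026) and EOFD-MLogB (He et al., 2026) reduce the memory to $O(md)$ by compressing the Hessian with Frequent Directions (Ghashami et al., 2016).

Both sketched bounds become vacuous under a heavy spectral tail. Even with an exact sketch, the bound of SGLB contains $\kappa$, which is about $e^S$ for the logistic link. We ask how much of this cost is necessary.

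**Table 1:** Bounds for the logistic link, without logarithms and powers of $S$. The sketching error is $\varepsilon_m$, and $\widetilde m=m+d\varepsilon_m$. The total loss of the optimal actions is $L^\star\ge V$. A dagger marks a leading term only.

| Algorithm | Regret | Space |
|---|---|---|
| OFUGLB (Lee et al., 2024) | $d\sqrt V+\kappa d^2$ | $Td$ |
| SupSplitLog (Bae & Lee, 2026) | $\kappa\sqrt{dT}+(\kappa d)^{5/2}$ | $Td$ |
| FastCB (Foster & Krishnamurthy, 2021) with the predictor of Foster et al. (2018) | $\sqrt{KdL^\star}+Kd$ | $Td$ |
| GLB-OMD (Zhang et al., 2025) | $d\sqrt V+\kappa d^2$ | $d^2$ |
| EOFD-MLogB† (He et al., 2026) | $(1+\varepsilon_m)(m+d\ln(1+\varepsilon_m))\sqrt V$ | $md$ |
| SGLB† (Anonymous, 2026) | $\sqrt{(1+\varepsilon_m)(d+\widetilde m)\widetilde mV}$ | $md$ |
| **HS-GLB (this work)** | $\sqrt{K(m+\sqrt{\Lambda_m})V}+K(m+\sqrt{\Lambda_m})$ | $md$ |

**Main Results.** Theorem 2 removes $d$ and $\kappa$ from every term and lowers the exponent of the tail in the leading term from $3/2$ to $1/4$. The regret is therefore sublinear for every sketch size and every spectrum. Theorem 3 gives matching lower bounds. It also shows that a $\kappa$-free bound must contain the factor $\sqrt K$. The price is polylogarithmic factors in the resources and an additive running time polynomial in $m$.

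**Technical Contribution.** We sketch the curvature by a few randomly retained Huber penalties instead of a matrix. These penalties grow linearly, so they remain valid when a prediction is far off. They define a log-concave distribution whose mean and covariance center and precondition a stochastic gradient method. One potential function controls the prediction error, the number of retained rows, and the number of times these moments are recomputed.

## 2 Preliminary

### 2.1 Generalized Linear Bandits

Each set $\mathcal X_t$ has at most $K$ elements. It may depend on $\theta_\star$ and on the whole past, including the learner's earlier random choices. Given the past and $x_t$, the reward $r_t$ has density $\exp((rz-\psi(z))/g)$ with respect to a base measure, where $z=x_t^\top\theta_\star$ and $\mu=\psi'$. With $x_t^\star$ an optimal action,
$$\mathrm{Regret}_T=\sum_{t\le T}\big[\mu(x_t^{\star\top}\theta_\star)-\mu(x_t^\top\theta_\star)\big],\qquad V=\sum_{t\le T}\mu'(x_t^{\star\top}\theta_\star).$$
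We use the assumptions of Anonymous (2026), and take $T$ to be known.

**Assumption 1.** All actions satisfy $\|x\|_2\le1$, and $\|\theta_\star\|_2\le S$ with $S$ known.

**Assumption 2.** $0<\mu'\le L_\mu$ on $[-S,S]$.

**Assumption 3.** $|\mu''|\le R\mu'$ on $\mathbb R$.

Fix $\delta\in(0,1)$ and let $\mathcal Z=[-S-1,S+1]$. We work in units in which the following holds.

**(N)** $g=R=1\le S$. On $\mathcal Z$, $\mu'\le1$ and $\mu$ varies by at most $1$. With probability at least $1-\delta/2$, $|r_t-\mu(z)|\le1$ for all $t\le T$ and $z\in\mathcal Z$.

The logistic model with $S\ge1$ satisfies (N) as it stands. Every other model does after the rewards are divided by a scale $b$, which is roughly their range and does not involve $\kappa$ (Appendix D). For Poisson rewards $b$ is exponential in $S$, as is $L_\mu$.

Let $\ell=\ln(16S^2T/\delta)$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ hides powers of $\ell$.

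### 2.2 Spectral Tails and SGLB

For $M\succeq0$, let $\mathrm{tail}_m(M)$ be the sum of its eigenvalues after the $m$ largest. It equals the minimum of $\mathrm{Tr}((I-P)M)$ over orthogonal projections $P$ of rank at most $m$. Define
$$X_T=\sum_{t\le T}x_tx_t^\top,\qquad F_T=\sum_{t\le T}\mu'(x_t^\top\theta_\star)\,x_tx_t^\top,$$
$$\Lambda_m=\min\{\mathrm{tail}_m(X_T),\ \mathrm{tail}_m(F_T)+S^2\},\qquad \Psi_m=m\ell^3+S\sqrt{\Lambda_m}.$$

Theorem 2 of Anonymous (2026) bounds the regret of SGLB by the order of
$$SR\sqrt{(1+\varepsilon_m)(dS^2R+\Phi_m)\Phi_mV}+\kappa S^2R^3(1+\varepsilon_m)^{3/2}(dS^2R+\Phi_m)\Phi_m,\tag{1}$$
where $\Phi_m=m\log T+d\varepsilon_m$. If its Hessian has tail $\Lambda$, then $\varepsilon_m$ is at least of order $\Lambda/(md)$ for a fixed link and fixed $S$.

### 2.3 Log-Concave Distributions

Linear images of log-concave distributions are log-concave. We need two more known facts.

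**Lemma 1** (Lovász & Vempala, 2007, Lemmas 5.5 and 5.7). *A centered log-concave real variable $Y$ with variance $s^2$ has density at most $1/s$, and $\Pr(|Y|>as)\le e^{1-a}$ for $a\ge0$.*

It follows that $\mathbb E|Y|^j\le e\,j!\,s^j$, and hence
$$\ln\mathbb E\exp(Y)\le6s^2\qquad\text{if }s\le1/2.\tag{2}$$

**Lemma 2** (rounding and sampling; Lovász & Vempala, 2006; 2007). *Let $f:\mathbb R^n\to\mathbb R$ be $\lambda$-strongly convex and $\lambda'$-smooth, with value and gradient oracles. Let $Q\propto\exp(-f)$ have mean $\theta_Q$. With probability $1-\delta'$, empirical moments of approximate samples give $\bar\theta$ and $\Sigma$ with*
$$\mathrm{Cov}(Q)\preceq\Sigma\preceq4\,\mathrm{Cov}(Q),\qquad\|\bar\theta-\theta_Q\|_{\Sigma^{-1}}\le\omega.\tag{3}$$
*The cost is polynomial in $n$, $1/\omega$, and the logarithms of $1/\delta'$, $\lambda'/\lambda$ and $2+\|\nabla f(0)\|_2/\sqrt\lambda$. The space is $n^2$ up to logarithmic factors.*

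## 3 Huber-Sketched Generalized Linear Bandits

### 3.1 Statistical Bottlenecks

A quadratic surrogate overstates the logistic loss far from the current prediction. SGLB compensates with parameters that grow with $S$ and $d$. Its optimistic rule adds two further costs. The rule multiplies a confidence radius by a sum of widths, so the tail is paid twice. It also keeps selecting uncertain actions whose rewards carry almost no information, which produces $\kappa$. We change both the surrogate and the selection rule.

### 3.2 Proposed Method

We use the following constants, which we have not optimized:
$$B=7m\ell,\qquad\lambda=B/S^2,\qquad\omega=10^{-7}/\ell,\qquad A=10^5.$$
Let $\phi$ be the Huber function, equal to $y^2/2$ for $|y|\le1$ and to $|y|-1/2$ otherwise.

**Sketched Geometry.** Time is divided into *runs*, each with a scale $\eta\ge1$. Given the estimate $\theta_t$ and a matrix $\Sigma_t\succ0$, let $\hat z_t(x)$ be $x^\top\theta_t$ clipped to $\mathcal Z$. After observing $(x_t,r_t)$, put $\hat z_t=\hat z_t(x_t)$ and let $\xi_t$ be $r_t-\mu(\hat z_t)$ clipped to $[-1,1]$. Set
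$$\sigma_t=\|x_t\|_{\Sigma_t},\qquad\alpha_t=\frac{\omega}{\max\{\eta,\sigma_t\}},\qquad h_t=\mu'(\hat z_t)+\xi_t^2,\qquad q_t=\alpha_t^2\sigma_t^2h_t.$$
Draw $\iota_t\sim\mathrm{Bernoulli}(Aq_t/\omega)$, which is valid since $q_t\le2\omega^2$. The surrogate loss is
$$f_t(\theta)=-\alpha_t\xi_t\,x_t^\top(\theta-\theta_t)+\iota_t\,\omega\,\phi\big(x_t^\top(\theta-\theta_t)/\sigma_t\big).$$
Terms multiplied by $\iota_t=0$ are read as zero. With sums over the current run and $Q_0=\mathcal N(0,I/\lambda)$, define
$$Q_t(d\theta)=\frac1{Z_t}\exp\Big(-\sum_{s\le t}f_s(\theta)\Big)Q_0(d\theta),\qquad W_t=\lambda I+\sum_{s\le t}\frac{\iota_s\omega}{\sigma_s^2}x_sx_s^\top,$$
where $Z_t$ normalizes $Q_t$. The sketch stores the vector $\sum_s\alpha_s\xi_sx_s$ and one *row* $(x_s,x_s^\top\theta_s,\sigma_s)$ for each $s$ with $\iota_s=1$.

> **Algorithm 1: One run with scale $\eta$**
>
> Start with an empty sketch, $\bar\theta=u=0$ and $\Sigma=I/\lambda$. In each round:
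> 1. Output $\theta_t=\bar\theta+28\Sigma u$ and $\Sigma_t=\Sigma$.
> 2. Receive $(x_t,r_t)$, add $f_t$ to the sketch, and set $u\leftarrow u+\alpha_t\xi_tx_t$.
> 3. If $\ln\det(W_t/\lambda)>B$, terminate the run.
> 4. Otherwise, if $\iota_t=1$ or $\|u\|_\Sigma\ge1/8$, *refresh*: compute $(\bar\theta,\Sigma)$ satisfying (3) for $Q_t$, with $\delta'=e^{-\ell}$, and set $u\leftarrow0$.

The first run has $\eta=\ell$, and each later run doubles $\eta$. Let $\mathcal E_t=\eta B\ell$, with the scale in force at the start of round $t$.

**Estimation Guarantee.** For $z,z'\in\mathcal Z$, we measure error by
$$\rho(z,z')=\min\big\{(z-z')(\mu(z)-\mu(z')),\ \ \mu'(z)+\mu'(z')+(\mu(z)-\mu(z'))^2\big\}\le3.$$

**Theorem 1** (Estimation Error). *Assume (N), and let the actions be chosen by any adaptive rule. With probability at least $1-7\delta/8$, the following hold for all $t\le T$, with sums over all rounds up to $t$.*

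1. *$|x^\top(\theta_\star-\theta_t)|\le7B\|x\|_{\Sigma_t}$ for every $x$.*
2. *$\sum_{s\le t}\rho(\hat z_s,x_s^\top\theta_\star)\lesssim\mathcal E_t\lesssim\Psi_m$.*
3. *$\sum_{s\le t}\mu'(x_s^\top\theta_\star)\min\{1,B^2\sigma_s^2\}\lesssim B\Psi_m^2$.*
4. *The sketch holds $O(m\ell^2)$ rows, and there are $O(m\ell^3)$ refreshes in total.*

**Action Selection.** We use a variance proxy $\nu$ and a constant $\chi$, in one of two configurations.

- **(a) Any link:** $\nu\equiv1$ and $\chi=1$.
- **(b) Log-concave slope $\mu'$:** $\nu=\chi\mu'$ and $\chi=2/(\max_{\mathcal Z}\mu')^2$.

Configuration (b) covers the logistic, Gaussian and Poisson links. For the logistic link, $\chi=32$.

> **Algorithm 2: HS-GLB**
>
> In each round:
> 1. Get $\theta_t$ from the current run, and let $\hat x_t$ maximize $\hat z_t(x)$ over $\mathcal X_t$.
> 2. Set $G_t(x)=\mu(\hat z_t(\hat x_t))-\mu(\hat z_t(x))$ and $\nu_t=\nu(\hat z_t(\hat x_t))$.
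> 3. Set $N_t=\nu_1+\dots+\nu_t$ and $\gamma_t=\sqrt{KN_t/\mathcal E_t}$.
> 4. Play each $x\ne\hat x_t$ with probability $\pi_t(x)=\nu_t/(K\nu_t+\gamma_tG_t(x))$, and play $\hat x_t$ otherwise.
> 5. Pass $(x_t,r_t)$ to the current run.

**Overall Complexity.** On the orthogonal complement of the stored rows, $Q_t$ is an explicit isotropic Gaussian, independent of the other coordinates. We maintain an orthonormal basis of the rows and apply Lemma 2 only in their span, of dimension at most $\min\{d,O(m\ell^2)\}$.

On the event of Theorem 1, the memory is thus $\widetilde O(md)$. Each round costs $O(Kd+m\ell^2d)$ arithmetic operations apart from the low-dimensional determinant and moment computations. Those cost $\mathrm{poly}(m,\ell)$ **over the whole horizon**.

## 4 Analysis and Discussion

### 4.1 Regret Analysis

**Theorem 2** (Regret Bound of HS-GLB). *Under Assumptions 1–3, in the units (N), let $m\ge1$. With probability at least $1-\delta$, Algorithm 2 satisfies*
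$$\mathrm{Regret}_T\lesssim\sqrt{K\Psi_mT}+K\Psi_m\qquad\text{in configuration (a)},$$
$$\mathrm{Regret}_T\lesssim\sqrt{\chi K\Psi_m\,T/\kappa_\star}+\chi K\Psi_m\qquad\text{in configuration (b)}.$$

**Corollary 1** (Arbitrary Spectrum). *For the logistic link, on the same event,*
$$\mathrm{Regret}_T=\widetilde O\big(\sqrt{KmV}+\sqrt{KS}\,V^{3/4}+Km+K^2S^2\big).$$

For large action sets, the same estimator gives a bound free of $K$ and $d$. Let $1/\kappa_{\mathcal X}\ge1/\kappa$ be the smallest value of $\mu'(x^\top\theta_\star)$ over the offered actions.

**Proposition 1** (Large Action Sets). *Under (N), playing a maximizer of $x^\top\theta_t+7B\|x\|_{\Sigma_t}$ gives, with probability at least $1-\delta$,*
$$\mathrm{Regret}_T\lesssim\Psi_m\sqrt{m\ell V}+\kappa_{\mathcal X}\,m\ell\,\Psi_m^2.$$

The next result applies to all learners, whatever their memory.

**Theorem 3** (Lower Bounds). *Consider the logistic link. Let $p\in(0,1/4]$ and $V_0=pT$. In each case below, every learner has an instance with $V\le2V_0$ and the stated properties.*

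1. *Let $S\ge2\ln(1/p)$ and $2\le m\le\min\{V_0,S\sqrt{V_0}\}$. Let $\Lambda=0$ or $S^2\le\Lambda\le V_0$. The instance has $K=2$, $\|\theta_\star\|_2\le S$, $\Lambda_m\le2\Lambda$, and*
$$\mathbb E\,\mathrm{Regret}_T\gtrsim\sqrt{(m+S\sqrt\Lambda)V_0}.$$
2. *Let $K\ge2$ and $k\ge1$ be integers with $Kk\le V_0$. The instance has $d\lesssim k\ln T$, $\|\theta_\star\|_2\lesssim\sqrt k\ln T$, $\mathrm{tail}_1(F_T)\le1$, and*
$$\mathbb E\,\mathrm{Regret}_T\gtrsim\sqrt{KkV_0}.$$

**Regret Dependence.** By part 1, Theorem 2 is tight up to logarithms for bounded $K$, jointly in $m,S,\Lambda_m$ and $V$ over the stated range. By part 2 with $m=d$, the zero-tail rate $\sqrt{KmV}$ is also tight in $K$. Part 2 with $m=1$ shows that the summand $S^2$ in $\Lambda_m$ cannot be dropped. Appendix C also shows that the bound in configuration (b) can fail without a condition on the shape of $\mu'$.

### 4.2 Discussion

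**Comparison with SGLB.** Fix $S$ and a link with log-concave slope, and ignore logarithms. Each bound refers to its own algorithm's actions and curvature weights, so we compare them at a common tail $\Lambda$.

Since $\Phi_m\gtrsim m+\Lambda/m\gtrsim m+\sqrt\Lambda$, both terms of Theorem 2 are at most those of (1) whenever $K\le d$. The leading term improves by a factor of at least $\sqrt{d/K}$. This covers the small action sets for which SGLB runs in $O(md)$ time. For arbitrary $K$, Proposition 1 is at most (1) when $m\le\sqrt d$. We claim no improvement when both $K>d$ and $m>\sqrt d$.

For logistic rewards with zero tail and bounded $K$, (1) is $\widetilde O(S^2\sqrt{dmV}+\kappa S^4dm)$, whereas Theorem 2 gives $\widetilde O(\sqrt{mV}+m)$.

**Comparison with Sketched Linear Bandits.** The bound of Kuzborskij et al. (2019) scales with the power $3/2$ of the spectral error, and that of Chen et al. (2020) with its square root. Wen et al. (2026) secure sublinear regret by letting the sketch grow, possibly to full size. Corollary 1 needs no such growth.

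**Comparison with Oracle-Based Methods.** Inverse gap weighting, and dimension-free $T^{3/4}$ rates, go back to Abe & Long (1999) and Foster & Rakhlin (2020). Our rule adapts the reweighting in FastCB from losses to variances. FastCB and Zhang & Luo (2024) already avoid $\kappa$ given suitable regression oracles. The exponential-weights predictors with logarithmic dependence on $S$ (Foster et al., 2018; Di Gennaro et al., 2026) use the whole history. In the well-specified setting, Theorem 1 supplies a one-pass sketched substitute.

**Origins of the Techniques.** Linear-plus-curvature surrogates come from the online Newton step (Hazan et al., 2007). Online row sampling appears in Cohen et al. (2016) and Calandriello et al. (2017), and sparsification of Huber sums in Jambulapati et al. (2024). Centering by random walks follows Bertsimas & Vempala (2004). The Gaussian comparison follows Kakade & Ng (2004), and down-weighting uncertain actions follows He et al. (2022). The second lower bound combines apple tasting (Helmbold et al., 2000) with the packing of Dong et al. (2019).

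## 5 Conclusion

A sketch of $\widetilde O(m)$ Huber rows gives regret free of $d$ and $\kappa$. For logistic bandits with few actions, this regret is optimal up to logarithms. The result is theoretical: the constants are large and we report no experiments. It remains open to replace the sampler by a light deterministic update, and to find the right power of $K$ in the tail term.

## A Proof of Theorem 1

Let $\mathbb E_t$ condition on everything up to and including $x_t$. Write
$$e_t=x_t^\top(\theta_\star-\theta_t),\qquad\Delta_t=\mu(x_t^\top\theta_\star)-\mu(\hat z_t),\qquad\epsilon_t=r_t-\mu(x_t^\top\theta_\star),$$
$$v_t=\mu'(x_t^\top\theta_\star),\qquad J_t=e_t\Delta_t\ge0,\qquad k_t=\mu'(\hat z_t)+v_t+\Delta_t^2\le3.$$
Then $\rho(\hat z_t,x_t^\top\theta_\star)\le\min\{J_t,k_t\}$. We often use $\alpha_t\le\omega/\eta\le\omega$ and $\alpha_t\sigma_t\le\omega$. Within a run we number the rounds from $1$, and $n_t$ counts the refreshes up to the end of round $t$.

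### A.1 Main Proof

**Roadmap.** Refreshes drive $Z_t$ down, while the small surrogate loss of $\theta_\star$ keeps it up. This gives an invariant that controls the error within a run. We then show that a run can terminate only if the tail is large.

*Proof of Theorem 1.* We work on the intersection of the following events:

- the event in (N), on which $\xi_t=\Delta_t+\epsilon_t$;
- the success of all refreshes, of which there are at most $T$;
- for each of the at most $T$ runs, the events of Lemmas 4, 5 and 6 and one application of Lemma 8 below;
- the event $\sum_{t\le T}\iota_t\omega/\sigma_t^2\le Te^\ell$, where the sum has expectation at most $T$.

The total failure probability is at most $\delta/2+6Te^{-\ell}\le7\delta/8$. The last event makes every logarithm in Lemma 2 of order $\ell$.

**The invariant.** Fix a run and let $P_t=\mathcal N(\theta_\star,W_t^{-1})$. We claim that for $t=0$ and for every non-terminating round $t$,
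$$\mathrm{KL}(P_t\|Q_t)+\frac12\sum_{s\le t}\alpha_sJ_s+\frac{\omega n_t}{2000}\le3B.\tag{4}$$
At $t=0$ the left side is $\lambda\|\theta_\star\|_2^2/2\le B/2$.

Suppose (4) holds before round $t$. Let $t_0<t$ be the time of the latest refresh, or $0$ if there is none, and let $Q=Q_{t_0}$. For $x\neq0$, apply the Donsker–Varadhan inequality $\mathbb E_PY\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Q\exp(Y)$ with $P=P_{t_0}$ and $Y=\pm x^\top(\theta-\theta_Q)/(2\|x\|_{\Sigma_t})$. By (2), (3) and (4),
$$|x^\top(\theta_\star-\theta_Q)|\le(6B+3)\|x\|_{\Sigma_t}.$$
Also $|x^\top(\theta_Q-\theta_t)|\le(\omega+28/8)\|x\|_{\Sigma_t}$. Since $B\ge7$, part 1 holds in round $t$, and likewise in all earlier rounds. Lemma 4 therefore gives
$$\sum_{s\le t}f_s(\theta_\star)\le B-\frac12\sum_{s\le t}\alpha_sJ_s.\tag{5}$$

Because $\phi$ is $1$-smooth,
$$\mathbb E_{P_t}\sum_{s\le t}f_s\le\sum_{s\le t}f_s(\theta_\star)+\tfrac12\mathrm{Tr}\big((W_t-\lambda I)W_t^{-1}\big).$$
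The formula for the divergence between Gaussians gives
$$\mathrm{KL}(P_t\|Q_0)=\tfrac12\big[\lambda\|\theta_\star\|_2^2+\ln\det(W_t/\lambda)-\mathrm{Tr}\big((W_t-\lambda I)W_t^{-1}\big)\big].$$
In a non-terminating round, $\ln\det(W_t/\lambda)\le B$. Hence
$$\mathrm{KL}(P_t\|Q_t)=\mathrm{KL}(P_t\|Q_0)+\mathbb E_{P_t}\sum_{s\le t}f_s+\ln Z_t\le B+\sum_{s\le t}f_s(\theta_\star)+\ln Z_t.$$
Inserting (5) and Lemma 5 proves (4).

**Error within a run.** Consider the non-terminating rounds. By (4) and Lemma 5,
$$\sum_s\alpha_sJ_s\le6B,\qquad n_t\le6000B/\omega,\qquad\sum_sq_s\le B.\tag{6}$$
We have $q_s=\omega^2h_s\min\{1,\sigma_s/\eta\}^2$. Apply Lemma 8 to $q_s/(2\omega^2)\in[0,1]$ and use $\mathbb E_sh_s\ge k_s/384$ from Lemma 3. This gives
$$\sum_sk_s\min\{1,\sigma_s/\eta\}^2\lesssim B\ell^2.\tag{7}$$

Let $\mathcal E=\eta B\ell$. Rounds with $\sigma_s\le\eta$ have $\sum J_s\le6B\eta/\omega\lesssim\mathcal E$. The other rounds have $\sum k_s\lesssim B\ell^2\le\mathcal E$. A terminating round adds at most $3$. So the run contributes $O(\mathcal E)$ to the sum in part 2.

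Since $\min\{1,B^2\sigma_s^2\}\le B^2\eta^2\min\{1,\sigma_s/\eta\}^2$, (7) shows that the run contributes $O(B\mathcal E^2)$ to the sum in part 3. The scales double, so the totals over all runs are $O(\mathcal E_t)$ and $O(B\mathcal E_t^2)$.

**Bounding the scale.** Suppose the run terminates in round $t$. Let $M=\sum_{s\le t}A\alpha_s^2k_sx_sx_s^\top$, which satisfies $\|M\|_2\le T$. By Lemma 6,
$$B<\ell+2\ln\det(I+M/\lambda)\le3m\ell+2S^2\,\mathrm{tail}_m(M)/B.$$
Thus $\mathrm{tail}_m(M)\ge B^2/(4S^2)$.

We bound this tail in two ways, using $\alpha_s\le B/\mathcal E$. First, $k_s\le3$ gives
$$\mathrm{tail}_m(M)\lesssim(B/\mathcal E)^2\,\mathrm{tail}_m(X_T).$$
Second, use $k_s\le7v_s+5J_s$ and (6) for $s<t$, and $k_t\le3$. Since $\mathrm{tail}_m(M'+M'')\le\mathrm{tail}_m(M')+\mathrm{Tr}\,M''$,
$$\mathrm{tail}_m(M)\lesssim(B/\mathcal E)^2\big(\mathrm{tail}_m(F_T)+1+\mathcal E\big).$$
Together these give $\mathcal E\lesssim S\sqrt{\Lambda_m}$ for every terminated run.

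The first run has $\mathcal E=7m\ell^3$, so $\mathcal E_t\lesssim\Psi_m$ throughout. This proves parts 2 and 3. As $\Lambda_m\le T$, there are $O(\ell)$ runs. Every stored row triggers a refresh or a termination, so (6) gives part 4. ∎

### A.2 Supporting Lemmas

**Lemma 3** (One-Round Bounds). *In every round,*
$$k_t\min\{|e_t|,e_t^2\}\le5J_t,\qquad k_t\le7v_t+5J_t,\qquad k_t/384\le\mathbb E_th_t\le k_t,$$
*and $\ln\mathbb E_t\exp(a\epsilon_t)\le a^2v_t$ for $|a|\le1$.*

*Proof.* Self-concordance gives $\exp(-|a|)\le\mu'(z+a)/\mu'(z)\le\exp(|a|)$. Clipping to $\mathcal Z$ leaves $|x_t^\top\theta_\star-\hat z_t|\ge\min\{1,|e_t|\}$. Therefore
$$|\Delta_t|\ge\tfrac12\max\{\mu'(\hat z_t),v_t\}\min\{1,|e_t|\}.$$
With $\Delta_t^2\le|\Delta_t|$, this proves the first bound, and the second when $|e_t|\ge1$. If $|e_t|\le1$, then $\mu'(\hat z_t)$ and $|\Delta_t|$ are at most $3v_t$, so $k_t\le7v_t$.

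For $z=x_t^\top\theta_\star$ and $|a|\le1$,
$$\ln\mathbb E_t\exp(a\epsilon_t)=\psi(z+a)-\psi(z)-a\mu(z)\le v_t(\exp|a|-1-|a|)\le a^2v_t.$$
Hence $\mathbb E_t\epsilon_t^4\le24(\mathbb E_t\cosh\epsilon_t-1)\le48v_t$. So $Y=(\Delta_t+\epsilon_t)^2$ has $\mathbb E_tY=v_t+\Delta_t^2$ and $\mathbb E_tY^2\le384\,\mathbb E_tY$. Finally, $\xi_t^2=\min\{Y,1\}$ lies between $cY-c^2Y^2/4$ and $Y$ for $c=1/192$. Taking expectations gives the bounds on $\mathbb E_th_t$. ∎

**Lemma 4** (Surrogate Loss of $\theta_\star$). *Let $Y_s=-\alpha_se_s(\Delta_s+\epsilon_s)+\iota_s\omega\phi(e_s/\sigma_s)$. With probability at least $1-e^{-\ell}$, for all $t$ in the run,*
$$\sum_{s\le t}\mathbf 1\{|e_s|\le7B\sigma_s\}\big(Y_s+\alpha_sJ_s/2\big)\le B.$$

*Proof.* Let $a=\ell/B\le1$, and consider a round with $|e_s|\le7B\sigma_s$ and $x_s\ne0$. Put $\phi_s=\phi(e_s/\sigma_s)$. Then
$$a\alpha_s|e_s|\le7\omega\ell\min\{1,|e_s|\}\le\tfrac12,\qquad a\omega\phi_s\le7\omega\ell\le\tfrac12.$$
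By Cauchy–Schwarz, Lemma 3, and $\exp(y)\le1+2y$ on $[0,1]$,
$$\ln\mathbb E_s\exp(aY_s)\le-a\alpha_sJ_s+2a^2\alpha_s^2e_s^2v_s+2a\omega\phi_s\,\mathbb E_s\iota_s.$$
By Lemma 3, the middle term is at most $70\omega\ell\,a\alpha_sJ_s$. For the last term,
$$\omega\phi_s\,\mathbb E_s\iota_s\le Ak_s\alpha_s^2\min\{e_s^2,\sigma_s|e_s|\}\le A\omega\alpha_sk_s\min\{e_s^2,|e_s|\}\le5A\omega\alpha_sJ_s.$$
Since $70\omega\ell+10A\omega\le1/2$, we get $\mathbb E_s\exp(a(Y_s+\alpha_sJ_s/2))\le1$. Ville's inequality bounds the sum by $\ell/a=B$. ∎

**Lemma 5** (Decay of the Normalizer). *Outside an event of probability $e^{-\ell}$, if all refreshes succeed, every non-terminating round satisfies*
$$\sum_{s\le t}q_s\le\frac{2(\omega n_t+1)}A,\qquad\ln Z_t\le1-\frac{\omega n_t}{2000}.$$

*Proof.* Apply Lemma 8 to the coins $\iota_s$, conditioning also on the rewards. Since $\sum_{s\le t}\iota_s\le n_t$, we get $\sum_{s\le t}Aq_s/\omega\le2n_t+2\ell$. This gives the first bound.

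Now consider rounds $t_0+1,\dots,t$ that use the pair $(\bar\theta,\Sigma)$ computed for $Q=Q_{t_0}$. The initial pair also satisfies (3). Let $u=\sum\alpha_s\xi_sx_s$ over these rounds, and let $\zeta=\|u\|_\Sigma\le1/8+\omega\le1/4$. Expanding $\zeta^2$ and using the definition of $\theta_s$,
$$\sum_s\alpha_s\xi_sx_s^\top\theta_s=u^\top\bar\theta+14\Big(\zeta^2-\sum_s\alpha_s^2\xi_s^2\sigma_s^2\Big)\ge u^\top\theta_Q-\omega\zeta+14\zeta^2-14\sum_sq_s.$$
Only round $t$ can carry a Huber term, which we call $H(\theta)$. By Cauchy–Schwarz and (2),
$$\ln\mathbb E_Q\exp\big(u^\top(\theta-\theta_Q)-H\big)\le12\zeta^2+\tfrac12\ln\mathbb E_Q\exp(-2H).$$

If $\iota_t=1$, the standard deviation of $x_t^\top\theta$ under $Q$ is at least $\sigma_t/2$. By the density bound in Lemma 1, $|x_t^\top(\theta-\theta_t)|\ge\sigma_t/8$ with $Q$-probability at least $1/2$. On that set $2H\ge\omega/64$, so $\mathbb E_Q\exp(-2H)\le1-\omega/256$.

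Combining these bounds with $\omega\zeta\le\zeta^2+\omega^2/4$ yields
$$\ln\frac{Z_t}{Z_{t_0}}\le14\sum_sq_s+\frac{\omega^2}4-\zeta^2-\frac{\omega\iota_t}{512}.$$
If round $t$ ends in a refresh, then $\iota_t=1$ or $\zeta\ge1/8$, and the last three terms total at most $-\omega/1000$. Summing over the stretches between refreshes,
$$\ln Z_t\le14\sum_{s\le t}q_s+\frac{\omega^2}4-\frac{\omega n_t}{1000}.$$
The first bound and $28/A\le1/2000$ finish the proof. ∎

**Lemma 6** (Sampled Determinant). *Let $c_s=A\alpha_s^2k_s$ and $M_t=\lambda I+\sum_{s\le t}c_sx_sx_s^\top$. With probability at least $1-e^{-\ell}$, for all $t$ in the run,*
$$\ln\det(W_t/\lambda)\le\ell+2\ln\det(M_t/\lambda).$$

*Proof.* Let $\widehat M_t=M_t+W_t-\lambda I$, which dominates both $M_t$ and $W_t$. Since $\mathbb E_t[\iota_t\omega/\sigma_t^2]\le c_t$,
$$\frac{\mathbb E_t\det\widehat M_t}{\det\widehat M_{t-1}}\le1+2c_t\|x_t\|^2_{M_{t-1}^{-1}}\le\Big(\frac{\det M_t}{\det M_{t-1}}\Big)^2.$$
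So $\det(\widehat M_t/\lambda)/\det(M_t/\lambda)^2$ is a nonnegative supermartingale starting at $1$. Apply Ville's inequality. ∎

## B Proof of Theorem 2

### B.1 Main Proof

**Roadmap.** We bound the expected regret of one round by an exploration cost plus a multiple of the prediction error. We then sum using Theorem 1, and replace the predicted variances by the true ones.

*Proof of Theorem 2.* Fix a round and drop its index. Let $y(x)=\mu(x^\top\theta_\star)$, $\hat y(x)=\mu(\hat z(x))$ and $\rho_x=\rho(\hat z(x),x^\top\theta_\star)$. Expectations are over the played action $x$, and $\bar\rho=\mathbb E\rho_x$. Every action, including $\hat x$, is played with probability at least $\pi(x)$, and $\pi(x)\le1/K$.

Put $U=(y(x^\star)-\hat y(\hat x))_+$ and $D=(\hat y(x)-y(x))_+$. Then
$$Y:=U+G(x)+D=\max\{y(x^\star),\hat y(\hat x)\}-\min\{y(x),\hat y(x)\}\in[0,1].$$
This quantity dominates both the regret of the round and $|y(x^\star)-\hat y(\hat x)|$.

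**Bounding the gap.** The definition of $\pi$ gives $\mathbb EG(x)\le K\nu/\gamma$.

**Bounding $U$.** Suppose $U>0$. Lemma 7 gives $G(x^\star)U\le\nu\rho_{x^\star}$ and $U\le2\sqrt{\nu\rho_{x^\star}}+2\chi\rho_{x^\star}$. Since $\pi(x^\star)\rho_{x^\star}\le\bar\rho$ and $K\pi(x^\star)\le1$,
$$U=\pi(x^\star)\Big(KU+\frac{\gamma G(x^\star)U}\nu\Big)\le2\sqrt{K\nu\bar\rho}+(2\chi K+\gamma)\bar\rho\le\frac{K\nu}\gamma+(2\gamma+2\chi K)\bar\rho.$$

**Bounding $D$.** By Lemma 7, $\nu(\hat z(x))\le\nu+\chi G(x)$, and so
$$D\le2\sqrt{(\nu+\chi G(x))\rho_x}+2\chi\rho_x\le\nu/\gamma+G(x)+(\gamma+3\chi)\rho_x.$$

**Combining the bounds.** We have shown that
$$\mathbb EY_t\le4K\nu_t/\gamma_t+(3\gamma_t+5\chi K)\bar\rho_t.$$
Apply Lemma 8 to $Y_t$ and to $\rho_{x_t}/3$. This adds at most $2e^{-\ell}\le\delta/8$ to the failure probability. With Theorem 1, it gives $\sum_{s\le t}\bar\rho_s\lesssim\mathcal E_t$ for all $t$.

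The sequences $\mathcal E_t$ and $N_t$ are nondecreasing. The inequality $\sum_ta_t/\sqrt{a_1+\dots+a_t}\le2\sqrt{\sum_ta_t}$ then yields
$$\sum_t\frac{K\nu_t}{\gamma_t}\le2\sqrt{K\mathcal E_TN_T},\qquad\sum_t\gamma_t\bar\rho_t\lesssim\sqrt{K\mathcal E_TN_T}.$$
Hence $\sum_tY_t\lesssim\sqrt{K\mathcal E_TN_T}+\chi K\mathcal E_T$.

Let $N^\star=\sum_t\nu(x_t^{\star\top}\theta_\star)$. Lemma 7 gives $N_T\le N^\star+\chi\sum_tY_t$. Solving the resulting inequality,
$$\mathrm{Regret}_T\le\sum_tY_t\lesssim\sqrt{K\mathcal E_TN^\star}+\chi K\mathcal E_T.$$
Finally, $\mathcal E_T\lesssim\Psi_m$, and $N^\star$ equals $T$ in configuration (a) and $\chi V$ in configuration (b). ∎

*Proof of Corollary 1.* Write $\mathcal R=\mathrm{Regret}_T$. Self-concordance gives $\mathrm{Tr}\,F_T\le V+\mathcal R$, so $\Psi_m\le m\ell^3+S^2+S\sqrt{V+\mathcal R}$.

If $\mathcal R\le V$, substitute this into Theorem 2 and use $KS\sqrt V\le\sqrt{KS}\,V^{3/4}+K^2S^2$. If $\mathcal R>V$, Theorem 2 gives $\mathcal R\lesssim K\Psi_m$, and hence $\mathcal R\lesssim Km\ell^3+K^2S^2$. ∎

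*Proof of Proposition 1.* Part 1 of Theorem 1 gives $(x_t^\star-x_t)^\top\theta_\star\le14B\sigma_t$. If $B\sigma_t\le1$, all slopes between the two actions agree up to a constant factor. The regret of the round is then $O\big(B\sigma_t\sqrt{v_t\,\mu'(x_t^{\star\top}\theta_\star)}\big)$. Otherwise it is at most $1\le\kappa_{\mathcal X}v_t$. Sum using Cauchy–Schwarz and part 3 of Theorem 1. ∎

### B.2 Supporting Lemma

**Lemma 7** (Variance Proxy). *In both configurations, $|\nu(z)-\nu(z')|\le\chi|\mu(z)-\mu(z')|$ on $\mathcal Z$. Moreover, let $z$ lie between $z_1,z_2\in\mathcal Z$. Put $G=|\mu(z)-\mu(z_1)|$, $U=|\mu(z_2)-\mu(z)|$ and $\rho=\rho(z_1,z_2)$. Then*
$$GU\le\nu(z)\rho,\qquad U\le2\sqrt{\nu(z)\rho}+2\chi\rho.$$

*Proof.* The Lipschitz bound follows from $|\mu''|\le\mu'$. For the product bound, assume $z_1<z<z_2$ and let $\Delta=G+U$. In configuration (a), $GU\le\Delta^2\le\rho$ because $\mu'\le1$.

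In configuration (b), let $y_1,y,y_2$ be the three means and let $\mathsf v=\mu'\circ\mu^{-1}$. This function is positive. It is also concave, since its derivative $\mu''/\mu'$ is nonincreasing. Hence $\mathsf v(y')\le\mathsf v(y)\Delta/G$ for $y'\in[y,y_2]$, and
$$z_2-z_1\ge\int_y^{y_2}\frac{dy'}{\mathsf v(y')}\ge\frac{GU}{\mathsf v(y)\Delta}.$$
As $\chi\ge1$, this handles the first entry of $\rho$.

For the second entry, let $L=\max_{\mathcal Z}\mu'\le1$ and let $w\le1$ be the length of $\mu(\mathcal Z)$. By concavity, $\mathsf v$ is at least $L/w$ times the distance to the nearer endpoint of $\mu(\mathcal Z)$. Thus
$$GU\le\Delta\min\{G,U\}\le\mathsf v(y)\,w\Delta/L.$$
If $\Delta\ge w/2$, then $w\Delta\le2\Delta^2$. Otherwise one of $y_1,y_2$ is at distance at least $\Delta/2$ from both endpoints, so $w\Delta\le2(\mathsf v(y_1)+\mathsf v(y_2))/L$. Either case gives the product bound with $\chi=2/L^2$.

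For the last bound, apply the product bound at the point whose mean is halfway between $\mu(z)$ and $\mu(z_2)$. This gives $U^2/4\le(\nu(z)+\chi U/2)\rho$. Solve for $U$. ∎

## C Proof of Theorem 3

Let $z_0=\ln(p/(1-p))$, and let $\mathbf e_0,\mathbf e_1,\dots$ be orthonormal.

**Part 1.** We use Assouad's method. Take an integer $n\in[1,V_0]$ and $s\in(0,1]$ with $n\le sS\sqrt{V_0}$, and put $a=\frac14\sqrt{n/V_0}$. Cycle through the action sets $\{(\mathbf e_0\pm s\mathbf e_i)/\sqrt2\}$ for $i\le n$. For uniformly random signs $\tau_i$, let
$$\theta_\star=\sqrt2\Big(z_0\mathbf e_0+\frac as\sum_i\tau_i\mathbf e_i\Big).$$
Then $\|\theta_\star\|_2\le S$. The logits are $z_0\pm a$, and all slopes between them lie in $[p/2,2p]$.

Flipping one sign changes the law of the transcript by a KL divergence of at most $(2T/n)\cdot4pa^2=1/2$. By Pinsker's inequality, each round is played wrongly with average probability at least $1/4$. A wrong play costs at least $pa$. The expected regret is therefore at least $\sqrt{nV_0}/16$.

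The choice $n=m-1$, $s=1$ has $\Lambda_m=0$. For $\Lambda>0$, the choice $n=\lfloor S\sqrt\Lambda\rfloor$, $s^2=\Lambda/V_0$ has $\mathrm{tail}_1(F_T)\le\Lambda$, and so $\Lambda_m\le2\Lambda$. Take the choice with the larger $n$.

**Part 2.** Split the horizon into $k$ segments of length $\lfloor T/k\rfloor$. Split each segment into blocks of length $n=\lfloor\sqrt{KV_0/k}\rfloor\le T/(4k)$. Every round offers the safe action $\mathbf e_0$. Each block also offers its own $K-1$ risky actions, and leftover rounds offer nothing else. A segment has $N$ risky actions, where $KT/(8kn)\le N\le T^2$.

For segment $h$, choose unit vectors $u_{h,1},\dots,u_{h,N}$ with pairwise inner products at most $1/2$. Normalized random sign vectors in $O(\ln T)$ dimensions suffice. Place them in a subspace orthogonal to all $\mathbf e_i$ and to the other segments. The risky actions are $(\mathbf e_h+u_{h,j})/\sqrt2$. With $a=\ln(8T)$, let
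$$\theta_\star=z_0\mathbf e_0+\sqrt2\,a\sum_{h=1}^k(4w_h-3\mathbf e_h).$$
The $w_h$ are independent. Each is $0$ with probability $1/2$, and otherwise a uniformly chosen $u_{h,j}$.

The chosen action, if any, is *good* and has logit $a$. All other risky actions are *bad* and have logit at most $-a$. Every risky action has slope at most $1/(8T)$. The claims on $d$, $\|\theta_\star\|_2$, $V$ and $F_T$ follow.

Fix a segment and condition on the earlier history, which is independent of $w_h$. Consider a reference execution in which every risky action returns $0$. Let $\beta$ be the expected fraction of risky actions it tries. Generate the real rewards of bad actions from independent uniform variables, one per round. With probability at least $7/8$, all these variables exceed $1/(8T)$. On that event, the real execution follows the reference until the good action is played.

If $w_h=0$, each risky play costs at least $p/2$. If $w_h\ne0$, never trying the good action costs at least $n/4$. Since $Np\ge n/8$, the expected regret of the segment is at least
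$$\frac7{16}\Big(\beta\,\frac{Np}2+(1-\beta)\frac n4\Big)\ge\frac n{40}.$$
Summing over the segments gives at least $\sqrt{KkV_0}/80$. ∎

**The shape condition.** Let the reward take the values $0,\frac12,1$ with probabilities proportional to $\exp(-z/2),\,T,\,\exp(z/2)$. This family satisfies (N). Repeat part 2 with $K=2$, $k=1$, $z_0=0$, $a=2\ln(16T^2)$, and the block length for $p=1/4$.

A bad action returns a nonzero reward with probability at most $1/(8T)$, and both gaps are at least $1/4$. So the regret is $\Omega(\sqrt T)$. Yet $V\le1$, both $d$ and $S$ are $O(\ln T)$, and $\max_{\mathcal Z}\mu'$ is bounded below by a constant. The bound of configuration (b) therefore fails for this link.

## D Standard Facts

**Lemma 8** (Multiplicative Concentration). *Let $Y_t\in[0,1]$ be adapted, with conditional means $\bar Y_t$. Each of the following holds for all $t$ simultaneously with probability at least $1-e^{-\ell}$:*
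$$\sum_{s\le t}Y_s\le2\sum_{s\le t}\bar Y_s+\ell,\qquad\sum_{s\le t}\bar Y_s\le2\sum_{s\le t}Y_s+2\ell.$$

*Proof.* Apply Ville's inequality to the supermartingales $\exp\sum_s(Y_s-2\bar Y_s)$ and $\exp\sum_s(\bar Y_s/2-Y_s)$. ∎

**Reduction to (N).** Let $s_0=\max\{gR,\sqrt{gL_\mu}\}$ and
$$b=\max\big\{g/S,\ \ 2(\mu(S)-\mu(-S))+2s_0\ln(4eT/\delta)\big\}.$$
Replace $r_t$, $\theta_\star$ and $S$ by $r_t/b$, $b\theta_\star/g$ and $bS/g$. The new model has dispersion $1$ and link $z\mapsto\mu(gz/b)/b$. Its self-concordance constant is $gR/b\le1$. Slopes are multiplied by $g/b^2$, and the regret is divided by $b$.

In the original units, the computation in Lemma 3 gives $\ln\mathbb E_t\exp(\pm\epsilon_t/s_0)\le gL_\mu/s_0^2\le1$. So with probability at least $1-\delta/2$, $|\epsilon_t|\le s_0\ln(4eT/\delta)$ for all $t\le T$.

In the new units, $\mu$ therefore varies by at most $1/2$ on $[-S,S]$, and on this event $|r_t-\mu(z)|\le1/2$ there. The new slope is at most $1/22$ on $[-S,S]$, hence at most $1/8$ on $\mathcal Z$. This gives (N).
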